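# Exact multilabel predictions with sets of probabilities: how many distributions are needed?

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we ask how many members of a convex set of probabilities are needed to reproduce the cautious multilabel prediction it induces. For the Hamming loss, we show that one distribution per vector of the label-wise outer approximation always suffices, and that this number is optimal up to a factor $1+o(1)$. The proof gives an algorithm that computes the exact set of maximal predictions over $m$ labels from at most $2^m$ lower expectations and their minimizers, where the best previous bound was $3^m-1$. No algorithm can improve the leading constant. We also show that $3^m-1$ is optimal for methods that only retain the outcome of each comparison, and that the 0/1 loss and the F-measure can require $4^{m-1}$ and $\Omega(4^m/m)$ distributions, respectively.

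*Keywords:* multilabel, cautious predictions, probability sets, maximality, Hamming loss

## 1. Introduction

A multilabel classifier must decide which of $m$ labels are relevant to an instance. When data are scarce or incomplete, its uncertainty can be described by a convex set of probabilities, or *credal set*. It may then return all the *maximal* label vectors, those that no other vector beats under every distribution of the set [13]. Applying this definition directly takes about $4^m$ lower expectations, each of which is an optimization problem.

For the Hamming loss, Destercke [6] showed that $2m$ marginal bounds give an outer approximation $\hat Y^*$ of the maximal set, and that the inclusion can be strict. Carranza Alarcón and Destercke [5] later observed that many comparisons coincide, and obtained the exact set from $3^m-1$ lower expectations. They note that the usual pruning strategies leave this worst case unchanged. To our knowledge, it is the best available bound.

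Behind these counts lies a question that does not seem to have been asked. A maximal vector survives each competitor thanks to some distribution, which may change from one competitor to the next. *How many distributions are needed to account for the whole prediction?* Their number is the size of the smallest ensemble that can replace the credal set at decision time. As we will see, it also bounds the cost of every exact method from below.

Our main result answers this question for the Hamming loss. If $\hat Y^*$ abstains on $d$ labels, then $|\hat Y^*|=2^d$ distributions suffice. They can be found, together with the exact prediction, by solving at most $2^d+m-d$ optimization problems (Section 3.1). Conversely, some credal sets need $(1-o(1))2^d$ distributions (Section 3.2). Section 3.3 studies what happens when the solver returns less than a minimizing distribution. Section 3.4 shows that the saving does not extend to the 0/1 loss or the F-measure. Section 2 gathers the definitions.

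The upper bound adapts the parity argument behind the integer Helly theorem of Doignon, Bell and Scarf [7, 4, 12]. That theorem also underlies oracle bounds of order $2^n$, up to polynomial factors, for a single convex program in $n$ integer variables [3, 1, 2]. Here we must solve one integer feasibility problem for each label vector, and we obtain all the answers together with a sharp constant. The lower bound also needs a different construction from the usual one, because our constraints are homogeneous and the vertices of a cube are not all extreme in the cone they generate.

## 2. Preliminaries

This section recalls the decision problem and defines the two quantities we study.

### 2.1. Multilabel problem setting

Labels are indexed by $[m]=\{1,\dots,m\}$. Observations and predictions belong to $\mathscr Y=\{0,1\}^m$, and we identify a vector with its set of relevant labels when convenient. The Hamming loss is
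$$\ell_H(\hat y,y)=\frac1m\sum_{i=1}^m\mathbf 1_{(\hat y_i\ne y_i)}.$$
An incomplete vector in $\{0,1,*\}^m$ stands for the set of its completions. We write $e_i$ for the coordinate vectors, $\mathbf 1_A$ for the indicator vector of $A$, and $\|\cdot\|$ for the Euclidean norm.

### 2.2. Decision and predictions with probability sets

A credal set $\mathscr P$ is a nonempty closed convex set of distributions on $\mathscr Y$. We leave the instance implicit. The lower expectation of $f:\mathscr Y\to\mathbb R$ is $\underline{\mathbb E}(f)=\min_{P\in\mathscr P}\mathbb E_P(f)$, and $\underline P$ denotes the lower probability.

Given a loss $\ell$, a prediction $b$ *dominates* $a$ if
$$\underline{\mathbb E}\big(\ell(a,\cdot)-\ell(b,\cdot)\big)>0.\tag{1}$$
The maximal set $\hat Y_\ell(\mathscr P)$ consists of the undominated predictions. Say that $P$ *defends $a$ against $b$* if $\mathbb E_P\,\ell(a,\cdot)\le\mathbb E_P\,\ell(b,\cdot)$. Then $a$ is maximal exactly when it is defended against each $b$ by some member of $\mathscr P$.

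The outer approximation of [6] is the incomplete vector
$$\hat Y^*_i=\begin{cases}1&\text{if }\underline P(y_i=1)>1/2,\\0&\text{if }\underline P(y_i=0)>1/2,\\ *&\text{otherwise.}\end{cases}$$
It satisfies $\hat Y_{\ell_H}\subseteq\hat Y^*$. Throughout, $D=\{i:\hat Y^*_i=*\}$ and $d=|D|$.

### 2.3. Witness sets and calls

A nonempty finite set $\mathscr W\subseteq\mathscr P$ is a *witness set* if
$$\hat Y_\ell(\operatorname{conv}\mathscr W)=\hat Y_\ell(\mathscr P).$$
Shrinking a credal set can only shrink its maximal set. Hence $\mathscr W$ is a witness set if and only if each $a\in\hat Y_\ell(\mathscr P)$ is defended against each $b$ by a member of $\mathscr W$. We denote by $w_\ell(\mathscr P)$ the smallest size of a witness set.

A *call* submits any function $f$ and receives $\underline{\mathbb E}(f)$ together with a distribution attaining it. Linear programming provides such a distribution, and so does backward recursion in the imprecise probability trees used in [5]. A method that accesses $\mathscr P$ through calls is *exact* if it returns $\hat Y_\ell(\mathscr P)$ for every credal set, whichever minimizers it receives. For the Hamming loss, the 0/1 loss and the F-measure, it must clearly make at least one call.

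**Lemma 1.** *For these losses, every exact method makes at least $w_\ell(\mathscr P)$ calls on $\mathscr P$.*

*Proof.* Let $\mathscr W$ be the set of distributions received. All the answers are also valid for $\operatorname{conv}\mathscr W$. The output is therefore the maximal set of both credal sets, so $\mathscr W$ is a witness set. □

All our lower bounds on $w_\ell$ come from the next observation.

**Lemma 2.** *Let $\mathscr P$ be the convex hull of $P_1,\dots,P_M$, and let $N\le M$. Suppose that for each $j\le N$ there are a maximal prediction $a_j$ and a prediction $b_j$ such that $\mathbb E_{P_i}(\ell(a_j,\cdot)-\ell(b_j,\cdot))$ is zero for $i=j$ and positive for $i\ne j$. Then $w_\ell(\mathscr P)\ge N$.*

*Proof.* The assumption makes $P_1,\dots,P_N$ distinct. It also makes $P_j$ the only member of $\mathscr P$ that defends $a_j$ against $b_j$, so every witness set contains $P_j$. □

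## 3. Making exact multilabel predictions with probability sets

Under the Hamming loss, a distribution only matters through the vector $\mu(P)$ with entries $\mu_i(P)=2P(y_i=1)-1$. Every point of $[-1,1]^m$ is of this form, for a product distribution. For $v\in\mathbb R^m$, put
$$f_v(y)=\sum_i v_i(1-2y_i),\qquad h(v)=\max_{P\in\mathscr P}\langle v,\mu(P)\rangle=-\underline{\mathbb E}(f_v).$$

A *pattern* is a vector $v\in\{-1,0,1\}^m$, and its *support* is the set of its nonzero coordinates. Its *restriction* $v_I$ agrees with $v$ on $I$ and is zero elsewhere. A pattern is *refuted* if $h(v)<0$. It is *viable* if none of its restrictions, itself included, is refuted. The first part of the following lemma is the reduction of [5] in this notation.

**Lemma 3.** *Let $\hat y\in\mathscr Y$ and $s=2\hat y-\mathbf 1_{[m]}$. Then $\hat y$ is maximal for $\ell_H$ if and only if $s$ is viable. This holds if and only if $\hat y\in\hat Y^*$ and $s_D$ is viable.*

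*Proof.* We have $\mathbb E_P\,\ell_H(\hat y,\cdot)=1/2-\langle s,\mu(P)\rangle/(2m)$. If $\hat y'$ is obtained by changing the labels in $I$, then
$$\mathbb E_P\big(\ell_H(\hat y,\cdot)-\ell_H(\hat y',\cdot)\big)=-\frac1m\langle s_I,\mu(P)\rangle.\tag{2}$$
So $\hat y'$ dominates $\hat y$ exactly when $s_I$ is refuted, which proves the first claim.

Next, $\hat y\in\hat Y^*$ exactly when no $s_ie_i$ is refuted. In that case $s_i\mu_i(P)>0$ for all $i\notin D$ and all $P\in\mathscr P$, so that
$$\langle s_I,\mu(P)\rangle\ge\langle s_{I\cap D},\mu(P)\rangle\qquad\text{for all }I\subseteq[m].\tag{3}$$
The second claim follows. □

### 3.1. The Hamming loss: one call per set of labels

The algorithm of [5] tests every nonzero pattern. We will test at most one pattern for each support.

Call $z\in\mathbb R^m$ a *certificate* for a pattern $v$ if $\langle v,z\rangle\ge0$ and no pattern $u$ with $\langle u,z\rangle\ge0$ is refuted. For example, if $P\in\mathscr P$ and $\langle v,\mu(P)\rangle\ge0$, then $\mu(P)$ is a certificate for $v$.

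Let $v\ne v'$ have the same support. Their midpoint $(v+v')/2$ keeps the entries on which they agree and cancels the others, so it is a proper restriction of both. By linearity, a certificate for the midpoint is a certificate for $v$ or for $v'$. Thus, if smaller supports have already been treated, one of any two such patterns can be settled without a call. Algorithm 1 repeats this step, storing certificates in a table $Z$.

> **Algorithm 1: Maximal set under the Hamming loss**
>
> 1. Make a call on $f=0$, obtaining $P$, and set $Z[0]\leftarrow\mu(P)$.
> 2. Run Settle($\{i\}$) for each $i\in[m]$. Read $\hat Y^*$ and $D$ from the entries $Z[\pm e_i]$ that are defined.
> 3. Run Settle($I$) for each $I\subseteq D$ with $|I|\ge2$, in order of increasing size.
> 4. Return the vectors $\hat y\in\hat Y^*$ for which $Z[s_D]$ is defined, where $s=2\hat y-\mathbf 1_{[m]}$.
>
> **Settle($I$)**
>
> - Let $C$ be the set of patterns $v$ with support $I$ such that $Z[v_{I\setminus\{i\}}]$ is defined for every $i\in I$. If $C$ is empty, stop.
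> - While $C$ contains two distinct patterns $v,v'$, let $z=Z[(v+v')/2]$. Choose $u\in\{v,v'\}$ with $\langle u,z\rangle\ge0$, set $Z[u]\leftarrow z$, and remove $u$ from $C$.
> - For the remaining pattern $v$, make a call on $f_v$, obtaining $P$. If $h(v)\ge0$, set $Z[v]\leftarrow\mu(P)$.

**Proposition 1.** *For every credal set $\mathscr P$, Algorithm 1 returns $\hat Y_{\ell_H}(\mathscr P)$ after at most $2^d+m-d\le2^m$ calls. Moreover,*
$$w_{\ell_H}(\mathscr P)\le 2^d=|\hat Y^*|.$$

*Proof.* We show by induction on $|I|$ that, once a support $I$ has been treated, $Z[v]$ is defined for exactly the viable patterns $v$ with support $I$, and is then a certificate for $v$. Step 1 establishes this for $I=\emptyset$.

Consider Settle($I$). All proper subsets of $I$ have been treated. By induction, $C$ initially consists of the patterns with support $I$ whose proper restrictions are all viable. Patterns outside $C$ are therefore not viable, and a pattern in $C$ is viable exactly when it is not refuted.

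For distinct $v,v'\in C$, the midpoint is a proper restriction of $v$, so its certificate $z$ is in the table. Since
$$\langle v,z\rangle+\langle v',z\rangle=2\Big\langle\frac{v+v'}2,z\Big\rangle\ge0,$$
the pattern $u$ exists. The vector $z$ is a certificate for $u$, and in particular $u$ is not refuted. The last pattern is decided correctly by the call. This completes the induction, and Lemma 3 shows that the output is correct.

Steps 1, 2 and 3 make at most $1$, $m$ and $2^d-1-d$ calls, respectively, which gives the count.

Finally, let $\mathscr W$ contain the distribution of Step 1 and those obtained for nonempty supports $I\subseteq D$, so that $|\mathscr W|\le2^d$. An entry of $Z$ either comes from the call for its own support or is copied from a smaller support. Hence every entry for a pattern supported in $D$ equals $\mu(P)$ for some $P\in\mathscr W$. Let $\hat y$ be maximal, let $I\subseteq[m]$, and take $P\in\mathscr W$ with $Z[s_{I\cap D}]=\mu(P)$. By (2) and (3), $P$ defends $\hat y$ against the vector obtained by changing the labels in $I$. So $\mathscr W$ is a witness set. □

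**Example 1.** The two-label credal set of [6, Example 3] has two extreme points, with
$$\mu^1=(-0.2,\ 0.088),\qquad\mu^2=(0.2,\ -0.208).$$
Suppose that the first call returns $\mu^1$. This certifies $-e_1$ and $e_2$. The calls for $e_1$ and $-e_2$ both return $\mu^2$, and $\hat Y^*=[*\ *]$.

On the support $\{1,2\}$, pair $(1,1)$ in turn with $(1,-1)$, $(-1,1)$ and $(-1,-1)$. The midpoints are $e_1$, $e_2$ and $0$, and their certificates $\mu^2,\mu^1,\mu^1$ settle these three patterns. The last call gives $h(1,1)=-0.008$. So $[1\ 1]$ is the only dominated vector, and we have used four calls instead of eight.

Table 1 compares the worst-case counts.

| $m$ | All ordered pairs | Algorithm of [5] | Algorithm 1 |
|---|---|---|---|
| 6 | 4,032 | 728 | 64 |
| 10 | 1,047,552 | 59,048 | 1,024 |
| 15 | 1,073,709,056 | 14,348,906 | 32,768 |

*Table 1: Number of lower expectations*

Besides the calls and the extraction of marginals, Algorithm 1 uses $O(m^2+m3^d)$ arithmetic operations, since each pattern supported in $D$ is inspected once and removed at most once. For general models, the calls are the dominant cost. On a full imprecise probability tree, a call and its marginals take $O(m2^m)$ operations, so the bound on the total time falls from $O(m6^m)$ to $O(m4^m)$.

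### 3.2. The Hamming loss: a matching lower bound

We now show that almost every set of labels can require a distribution of its own. A family $\mathscr U$ of subsets of $[d]$ is *increasing* if it contains all supersets of its members. Its *boundary* is
$$\partial\mathscr U=\{A\in\mathscr U:\ A\setminus\{i\}\notin\mathscr U\text{ for some }i\in A\}.$$
We need a boundary that fills almost the whole cube. The construction is a random monotone formula in the style of Talagrand [14], and related covering questions are studied in [9]. We claim no novelty for this lemma.

**Lemma 4.** *For all large $d$, there is an increasing family $\mathscr U$ with $|\partial\mathscr U|\ge(1-\varepsilon_d)2^d$, where $\varepsilon_d=O\big((\ln d)^{3/2}/\sqrt d\big)$.*

*Proof.* Put $r=\lfloor\sqrt{d/\ln d}\rfloor\ge2$ and $t=\lceil e\,2^r(\ln d)/r\rceil$. Draw $t$ lists of $r$ entries, all independent and uniform in $[d]$. Let $\mathscr U$ consist of the sets that contain at least one entry of every list.

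Fix $A\subseteq[d]$, put $p=1-|A|/d$, and suppose that $|p-1/2|\le1/(2r)$. By Hoeffding's inequality, this excludes at most a fraction $2\exp(-d/(2r^2))\le2/\sqrt d$ of all sets. A given list has no entry in $A$ with probability $p^r\le e\,2^{-r}$. It has exactly one entry in $A$ with probability
$$r(1-p)p^{r-1}\ge\frac r4\,2^{1-r}\Big(1-\frac1r\Big)^{r-1}\ge\frac{r\,2^{-r}}{2e}.$$
If no list is of the first kind and some list is of the second kind, then $A\in\partial\mathscr U$. Hence
$$\Pr(A\notin\partial\mathscr U)\le te\,2^{-r}+\exp\Big(-\frac{tr\,2^{-r}}{2e}\Big)\le\frac{e^2\ln d}r+e\,2^{-r}+\frac1{\sqrt d}.$$
Summing over $A$ shows that the expected size of $\partial\mathscr U$ satisfies the bound, so some outcome does. □

**Proposition 2.** *For all large $d$ and all $m\ge d$, there is a credal set $\mathscr P$ for which $\hat Y^*$ abstains on exactly $d$ labels and*
$$w_{\ell_H}(\mathscr P)\ge(1-\varepsilon_d)2^d.$$
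*Every exact method makes at least this many calls on $\mathscr P$.*

*Proof.* Take $\mathscr U$ from Lemma 4. For each $A\in\partial\mathscr U$, choose $i_A\in A$ with $A\setminus\{i_A\}\notin\mathscr U$. Since $\mathscr U$ is increasing,
$$B\in\mathscr U\text{ and }B\subseteq A\quad\Longrightarrow\quad i_A\in B\text{ and }B\in\partial\mathscr U.\tag{4}$$
Define vectors of $\mathbb R^d$ by
$$x^A_i=\begin{cases}1&i\in A\setminus\{i_A\},\\1-|A|&i=i_A,\\-d&i\notin A,\end{cases}\quad(A\in\partial\mathscr U),\qquad\quad\bar x^B=-\mathbf 1_{[d]\setminus B}\quad(B\notin\mathscr U).$$
To each of these vectors $x$, associate the product distribution with $\mu_i=x_i/d$ for $i\le d$ and $\mu_i=1$ for $i>d$. Let $\mathscr P$ be the convex hull of these distributions. Put $b=[m]\setminus[d]$, and $a_A=A\cup b$ for $A\in\partial\mathscr U$. We check the assumptions of Lemma 2 for the pairs $(a_A,b)$.

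*Each $a_A$ is maximal.* We must show that no restriction $v$ of its sign vector is refuted. Coordinates beyond $d$ only increase $\langle v,\mu\rangle$, so we may assume that $v$ is supported in $[d]$.

If $v$ has a negative entry, this entry lies outside $A$, and $\langle v,x^A\rangle\ge d+1-|A|>0$. Otherwise $v=\mathbf 1_B$ with $B\subseteq A$. If $B\notin\mathscr U$, then $\langle v,\bar x^B\rangle=0$. If $B\in\mathscr U$, then $B\in\partial\mathscr U$ by (4), and $\langle v,x^B\rangle=0$. In each case $h(v)\ge0$.

*Only $x^A$ defends $a_A$ against $b$.* By (2), we must show that $\langle\mathbf 1_A,x\rangle$ vanishes for $x=x^A$, which is immediate, and is negative for all the other vectors.

- If $B\notin\mathscr U$, then $A\not\subseteq B$, so $\langle\mathbf 1_A,\bar x^B\rangle<0$.
- If $A'\in\partial\mathscr U$ and $A\not\subseteq A'$, then $\langle\mathbf 1_A,x^{A'}\rangle\le|A'|-1-d<0$.
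- If $A'\in\partial\mathscr U$ and $A\subsetneq A'$, then $i_{A'}\in A$ by (4), so $\langle\mathbf 1_A,x^{A'}\rangle=|A|-|A'|<0$.

Lemma 2 gives $w_{\ell_H}(\mathscr P)\ge|\partial\mathscr U|$, and Lemma 1 gives the bound on calls. Finally, $\hat Y^*$ fixes all labels beyond $d$. For large $d$ it contains more than $2^{d-1}$ vectors $a_A$, so it abstains on all the other labels. □

Propositions 1 and 2 show that the worst-case number of distributions and the optimal worst-case number of calls are both $(1-o(1))2^m$. For small $m$, the same construction with $d=m$ and $\mathscr U=\{A:1\in A\}$ gives the lower bound $2^{m-1}$. Algorithm 1 is therefore within a factor of two of the optimal worst case for every $m$.

### 3.3. Calls that return less information

Algorithm 1 reuses the minimizers that the method of [5] discards. The next result shows that this method cannot be improved using only the outcomes of comparisons.

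**Proposition 3.** *An exact method for $\ell_H$ that only learns whether (1) holds, for adaptively chosen pairs of predictions, needs $3^m-1$ comparisons in the worst case.*

*Proof.* Run the method on the credal set containing only the uniform distribution. All answers are negative, and all vectors are maximal. By (2), each comparison tests whether one pattern is refuted. Suppose that a nonzero pattern $v$ is never tested, and consider
$$\mathscr P_v=\{P:\langle v,\mu(P)\rangle=-\epsilon\},\qquad0<\epsilon\le1.$$
For this credal set, $v$ is refuted, while $0$ and $-v$ are not. Any other pattern $u$ is linearly independent of $v$, so some $x_u$ satisfies $\langle v,x_u\rangle=-1$ and $\langle u,x_u\rangle=0$. For small $\epsilon$, all the points $\epsilon x_u$ lie in $[-1,1]^m$, and $v$ is the only refuted pattern. The method receives the same answers on $\mathscr P_v$, although by Lemma 3 the maximal set is different. □

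An intermediate case is a solver that returns the value of a lower expectation but no minimizer. The base 2 survives in this case, because certificates can be built from values. We combine randomized finite differences, as used by Lee, Sidford and Vempala [10], with a rounding step inspired by Frank and Tardos [8] that handles exact ties. Here we count only evaluations, and we assume exact real arithmetic.

**Lemma 5.** *Consider a credal set on $d\ge1$ labels and a pattern $v$ with $h(v)\ge0$. There is a randomized procedure that never errs and finds a certificate for $v$ from an expected $O(d^2)$ values of $h$.*

*Proof.* Call a subspace spanned by patterns a *pattern subspace*. There are finitely many of them.

*Rounding.* There is $\eta\in(0,1)$, depending only on $d$, with the following property. For each pattern subspace $L$ and each unit vector $q\in L$, some unit vector $z\in L$ satisfies
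$$\langle u,z\rangle>0\ \Longrightarrow\ \langle u,q\rangle>\eta\qquad\text{for all patterns }u\in L.\tag{5}$$
Indeed, for a unit vector $z\in L$, let $\kappa(z)$ be half the least positive value of $\langle u,z\rangle$ over the patterns $u\in L$. The open sets
$$\{q:\ |\langle u,q-z\rangle|<\kappa(z)\text{ for all patterns }u\in L\}$$
cover the unit sphere of $L$. Take a finite subcover for each $L$, and choose $\eta$ below all the values $\kappa(z)$ that occur.

*One step.* Let $L\ne\{0\}$ be a pattern subspace containing $v$. We show that an expected $O(d)$ values suffice either to establish that $h\ge0$ on $L$, or to find a unit vector $z\in L$ such that
$$\langle v,z\rangle\ge0,\qquad h(u)>0\text{ for all patterns }u\in L\text{ with }\langle u,z\rangle>0.\tag{6}$$

On $L$, the function $h$ is the support function of the orthogonal projection $K$ of $\mu(\mathscr P)$ onto $L$. It is convex and $\sqrt d$-Lipschitz. Take an orthonormal basis $o_1,\dots,o_n$ of $L$, put $\delta=\eta/4$, and evaluate $h$ at the points $v\pm\delta o_i$.

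Suppose that all these values are nonpositive. Then $h\le0$ on their convex hull, which is symmetric about $v$. As $h(v)\ge0$, convexity forces $h=0$ on this hull. A local minimum of a convex function is global, so $h\ge0$ on $L$.

Otherwise $\gamma=h(c)>0$ at one of the points $c$. Put
$$\rho=\min\Big\{\frac\delta{\sqrt d},\frac\gamma{2d}\Big\},\qquad\sigma=\frac\gamma{4\sqrt d},\qquad\tau=\frac{\rho\eta\sigma}{8d^2}.$$
Draw $p$ uniformly from the cube $c+\sum_i[-\rho,\rho]\,o_i$. Then $\|p-v\|\le2\delta$, $\|p\|\le2\sqrt d$ and $h(p)\ge\gamma/2$. A point $x\in K$ with $\langle p,x\rangle=h(p)$ therefore satisfies
$$\|x\|\ge\sigma,\qquad\langle v,x\rangle\ge-\frac\eta2\|x\|.\tag{7}$$
Compute
$$g_i^+=\frac{h(p+\tau o_i)-h(p)}\tau,\qquad g_i^-=\frac{h(p)-h(p-\tau o_i)}\tau.$$
Since $x$ is a subgradient at $p$, we have $g_i^-\le\langle o_i,x\rangle\le g_i^+$. As a function of $p$, the quotient $g_i^-$ is the translate of $g_i^+$ by $\tau o_i$, and both are bounded by $\sqrt d$ in absolute value. Integrating along $o_i$ gives $\mathbb E(g_i^+-g_i^-)\le\sqrt d\,\tau/\rho$. By Markov's inequality, the observable condition
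$$\sum_i(g_i^+-g_i^-)\le\frac{\eta\sigma}{4\sqrt d}$$
holds with probability at least $1/2$. Redraw $p$ until it does.

The vector $g=\sum_ig_i^+o_i$ then satisfies $\|g-x\|\le\eta\|x\|/(4\sqrt d)$. So $g\ne0$, and $q=g/\|g\|$ lies within $\eta/(2\sqrt d)$ of $x/\|x\|$. For every pattern $u\in L$, the numbers $\langle u,q\rangle$ and $\langle u,x\rangle/\|x\|$ thus differ by at most $\eta/2$.

Choose $z$ as in (5). If $\langle u,z\rangle>0$, then $h(u)\ge\langle u,x\rangle>0$. Also, (7) gives $\langle v,q\rangle\ge-\eta$, so (5) applied to $-v$ gives $\langle v,z\rangle\ge0$. This proves (6).

*Iteration.* Start with $L_1=\mathbb R^d$ and $v^1=v$. When the step applied to $(L_j,v^j)$ returns $z^j$, let $L_{j+1}$ be spanned by the patterns of $L_j$ orthogonal to $z^j$. Set $v^{j+1}=v^j$ if $\langle v^j,z^j\rangle=0$, and $v^{j+1}=0$ otherwise. The dimension drops each time. After obtaining $k\le d$ vectors, we therefore reach a subspace $L_{k+1}$, possibly $\{0\}$, on which we know that $h\ge0$.

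Let $z=\sum_{j\le k}\epsilon^jz^j$. We take $\epsilon>0$ so small that, for every pattern $u$, the sign of $\langle u,z\rangle$ is that of the first nonzero $\langle u,z^j\rangle$. Then $\langle v,z\rangle\ge0$. Now let $u$ be a pattern with $\langle u,z\rangle\ge0$. If all the products $\langle u,z^j\rangle$ vanish, then $u\in L_{k+1}$ and $h(u)\ge0$. Otherwise the first nonzero product, say the $j$-th, is positive. Then $u\in L_j$, and $h(u)>0$ by (6). So $z$ is a certificate for $v$. □

**Proposition 4.** *For every credal set, $\hat Y_{\ell_H}$ can be computed without error from an expected $O(m+d^22^d)$ values of lower expectations, with no access to minimizers.*

*Proof.* Compute $\hat Y^*$ from $2m$ values. By Lemma 3, it remains to run Algorithm 1 on the labels in $D$. Replace each call by an evaluation of $h(v)$, followed by Lemma 5 when $h(v)\ge0$, with $v=0$ in Step 1. The correctness proof of Algorithm 1 only uses the fact that the stored vectors are certificates. □

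### 3.4. Discussion about other losses

Proposition 1 extends to every loss of the form $\sum_i\ell_i(\hat y_i,y)$, which includes label weights and asymmetric costs. It suffices to put $\mu_i(P)=\mathbb E_P(\ell_i(0,\cdot)-\ell_i(1,\cdot))$, and to let $\hat Y^*$ fix the labels on which $\mu_i$ is always positive or always negative.

Destercke [6, Section 3.3] expected the 0/1 loss and the F-measure to be harder to handle. In set notation, they are
$$\ell_{0/1}(a,y)=\mathbf 1_{(a\ne y)},\qquad\ell_{F_1}(a,y)=1-\frac{2|a\cap y|}{|a|+|y|}.$$
The convention for two empty sets plays no role below. With Lemma 1, the next result shows that exact inference for these losses has an essentially quadratic cost in the number of alternatives. Parts (i) and (ii) adapt the argument of Maurer and Rabinovitch [11] on irredundant realizers of partial orders.

**Proposition 5.** *Let $m\ge2$.*

*(i) For every loss on $\mathscr Y\times\mathscr Y$ and every credal set, $w_\ell(\mathscr P)\le4^{m-1}$.*

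*(ii) Some credal set has $w_{\ell_{0/1}}(\mathscr P)=4^{m-1}$.*

*(iii) If $m\ge5$, some credal set has*
$$w_{\ell_{F_1}}(\mathscr P)\ge\binom{m-2}{\lfloor(m-2)/2\rfloor}^2=\Theta(4^m/m).$$

*Proof.* (i) Let $\mathscr W$ be a smallest witness set. We may assume that $|\mathscr W|\ge4$. Each $P\in\mathscr W$ is the only member defending some $a_P$ against some $b_P$, so all the other members strictly prefer $b_P$ to $a_P$. Regard the pairs $\{a_P,b_P\}$ as edges of a graph on $\mathscr Y$.

Two members cannot own the same ordered pair. They cannot own opposite pairs either, since a third member would have both strict preferences. So the edges are distinct.

If three edges formed a triangle, the preferences of a fourth member would force their ordered pairs to have the form $(a,b),(b,c),(a,c)$. The owner of $(a,c)$ would then strictly prefer $c$ to $b$ and $b$ to $a$, a contradiction. By Mantel's theorem, a triangle-free graph on $2^m$ vertices has at most $4^{m-1}$ edges.

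(ii) Split $\mathscr Y$ into halves $\mathscr A$ and $\mathscr B$. For $(a,b)\in\mathscr A\times\mathscr B$, let $P_{ab}$ be proportional to $1$ on $\mathscr A\setminus\{a\}$, to $2$ on $\{a,b\}$, and to $3$ on $\mathscr B\setminus\{b\}$. This distribution defends $a$ against $b$ and against all of $\mathscr A$. Hence every $a\in\mathscr A$ is maximal for the convex hull of the $P_{ab}$. Under $P_{ab}$, the predictions $a$ and $b$ tie, while $b'$ strictly beats $a'$ for every other pair $(a',b')\in\mathscr A\times\mathscr B$. Lemma 2 applies.

(iii) Call the expectation of $1-\ell_{F_1}$ the *score*. Put $R=\{3,\dots,m\}$, $n=m-2$ and $k=\lfloor n/2\rfloor$. For $k$-element subsets $S,T$ of $R$, let
$$a_S=\{2\}\cup S,\qquad b_T=\{1,2\}\cup T.$$
We use three kinds of distributions.

First, let $Q_1$ be the point mass on $[m]$. Its score depends only on the size of the prediction, and increases strictly with it. So every $b_T$ strictly beats every $a_S$, and $Q_1$ defends $a_S$ against all predictions of size at most $k+1$.

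Second, let $Q_2$ put mass $1-\epsilon$ on $\{2\}$ and mass $\epsilon$ on $\{1,2\}$. Define the decreasing functions
$$\varphi(j)=\frac{2(1-\epsilon)}{j+1}+\frac{4\epsilon}{j+2},\qquad\psi(j)=\frac{2(1-\epsilon)}{j+1}+\frac{2\epsilon}{j+2}.$$
A prediction of size $j$ scores $\varphi(j)$ if it contains $\{1,2\}$, and at most $\psi(j)$ otherwise. Each $a_S$ scores $\psi(k+1)$. The difference $\varphi(k+2)-\psi(k+1)$ is affine in $\epsilon$, negative at $0$ and positive at $1$. For $\epsilon$ slightly above its root,
$$\varphi(k+2)>\psi(k+1)>\varphi(k+3).$$
So every $b_T$ strictly beats every $a_S$, and $Q_2$ defends $a_S$ against all the other predictions of size at least $k+2$.

Third, fix $S$ and $T$. Let $U$ be uniform on the sets $\{2,i\}$ and $\{2,i,i'\}$, with distinct $i,i'\in R$. Under $U$, all the $a_{S'}$ have the same score, which is strictly larger than the common score of the $b_{T'}$.

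For vectors $\alpha,\beta\in\mathbb R^R$ with zero sum, let $\nu$ be the signed measure with mass $\alpha_i$ on $\{2,i\}$ and mass $(\beta_i+\beta_{i'})/(n-2)$ on $\{2,i,i'\}$. Each of these two classes of sets has total mass zero. The sets containing a given $i\in R$ have total mass $\alpha_i$ in the first class and $\beta_i$ in the second. Adding $\nu$ therefore changes the score of a prediction $c$ of size $j$ by
$$\sum_{i\in c\cap R}\Big(\frac{2\alpha_i}{j+2}+\frac{2\beta_i}{j+3}\Big).$$
Since $(k+3)(k+5)\ne(k+4)^2$, we can choose $\alpha,\beta$ so that the summand equals $\mathbf 1_{(i\in S)}-k/n$ for $j=k+1$, and $k/n-\mathbf 1_{(i\in T)}$ for $j=k+2$. These two targets have zero sum, and hence so do $\alpha$ and $\beta$.

For small $\theta>0$, the measure $U+\theta\nu$ is a probability. Under it, $a_S$ is the unique best of the $a_{S'}$, $b_T$ is the unique worst of the $b_{T'}$, and $a_S$ still strictly beats $b_T$. Mix it with $Q_1$ in the proportion that makes $a_S$ and $b_T$ tie, and call the result $P_{ST}$. Mixing preserves the order within each of the two families. So, under $P_{ST}$, the prediction $b_{T'}$ strictly beats $a_{S'}$ whenever $(S',T')\ne(S,T)$.

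Let $\mathscr P$ be the convex hull of $Q_1$, $Q_2$ and all the $P_{ST}$. Each $a_S$ is defended against $b_T$ by $P_{ST}$, and against every other prediction by $Q_1$ or $Q_2$, so it is maximal. Lemma 2 applies to the $\binom nk^2$ pairs $(a_S,b_T)$. □

## 4. Conclusions

Under the Hamming loss, the size of the label-wise outer approximation determines the worst-case cost of exact inference. When it contains $2^d$ vectors, the maximal set depends on at most $2^d$ distributions, and it can depend on $(1-o(1))2^d$ of them. These distributions can be found by solving at most $2^m$ optimization problems, instead of the $3^m-1$ required when only the outcomes of comparisons are kept. For the 0/1 loss and the F-measure, no exact method can improve the exponential rate $4^m$ of direct enumeration.

Our results are worst-case statements, and we have not tested Algorithm 1 experimentally or treated the ranking loss. The main open question concerns the work done between calls, since the algorithm still visits $3^d$ patterns. When a call takes time polynomial in $m$, we do not know whether the whole maximal set can be computed in time $O(c^m)$ for some $c<3$.
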